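# Decentralized Online Optimization without Messages: Near-Optimal Regret for Discrete Teams on Chains and Networks of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A team of agents on a network repeatedly chooses actions from a finite set and pays a sum of arbitrary bounded pairwise costs, which an adversary fixes in advance. Each agent sees only the past costs of its own edges and the past actions of its neighbors. There is no message channel and no common randomness. We show that on a chain, and on every network of bounded degree and bounded treewidth, the team can achieve regret $O(\sqrt T\log^4T)$ per agent over $T$ rounds, whatever the number of agents. Even a centralized team suffers $\Omega(\sqrt T)$. The agents signal through their actions, and the cost of every signal is included in the regret. Two lower bounds delimit the result. On a long chain, agents who see the costs within radius $r$ but no actions suffer $\Omega(T/r)$. On some bounded-degree networks of size polynomial in $T$, free messages give regret $O(\sqrt{T\log T})$, while observing costs and actions within a fixed radius gives $\Omega(T^{2/3})$.**

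## I. Introduction

How much must a member of a large team observe for the team to learn as fast as a central planner? Raginsky, Kiarashi and Willett [1] posed this question for agents on a chain. The team pays a time-varying sum of costs that couple neighbors, and each agent observes past costs and actions within distance $r$. For convex costs, they showed that a radius of order $T^{3/2}\log T$ gives the centralized regret $O(\sqrt T)$, independently of the size of the team. Their information structure comes from Rusmevichientong and Van Roy [2], who studied a single decision with finite action sets and arbitrary costs.

Convexity hides most of the difficulty. A coordinate of a subgradient depends only on an agent's own cost terms and its neighbors' last actions, so projected subgradient descent [3] already runs with $r=1$. This paper treats the online problem with the finite action sets and arbitrary costs of [2]. Three obstacles then appear together:

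- *Long-range coordination.* An agent's best action may depend on distant costs. Cutting the chain into blocks of length $\ell$ can cost order $T/\ell$ per agent.
- *Delay.* News needs order $\ell$ rounds to cross a block. The standard guarantee for a learner with this delay is $\sqrt{\ell T}$ per agent, and $T/\ell+\sqrt{\ell T}$ is at least of order $T^{2/3}$.
- *Costly signals.* As in Witsenhausen's example [4], an agent can pass on information only by acting, and the team pays for those actions. A regret budget near $\sqrt T$ covers only about $\sqrt T$ costly signals per agent.

We make two contributions. (1) We overcome all three obstacles at a polylogarithmic price. With $r=1$ and private coins, the regret is $O(\sqrt T\log^4T)$ on every network of bounded degree and treewidth. This includes chains, cycles, bounded-degree trees and strips of fixed width. (2) We show that on a chain this requires seeing actions, unless the radius is nearly $\sqrt T$. We also show that on general networks actions are polynomially weaker than messages. So the first result does not follow from any general way of replacing messages by actions.

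### A. Related work

The closest model is that of Raginsky and Nedić [5], in which agents with finite action sets observe local costs and their neighbors' actions. Their loss includes a relative-entropy penalty, their theorem needs a high-temperature condition, and their bound is polynomial in the number of agents. We assume nothing about the costs except boundedness.

For convex costs, coupled decisions are studied in [6], [7], and agreement on a common decision in [8]. These algorithms exchange information free of charge. Van der Hoeven, Hadiji and van Erven [9] combine delays with a limit on message length. Kanade, Liu and Radunović [10] trade regret against the number of messages exchanged with a coordinator. Hutchcroft, Rospuskova and Tamuz [11] characterize the networks on which a pure coordination game can be solved locally.

Several ingredients of our strategy are known. Random thresholds come from following the perturbed leader [12]. Checking a sum rarely when it is far from a threshold is the principle of distributed monitoring [13]. Stacking experts algorithms along a tree goes back at least to [14]. The new ingredient is the recursion of Section V, which lets a large group make a nearly unanimous choice between two options with few signals and no polynomial penalty for delay.

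Our second lower bound uses assignment testers [15], [16] and degree reduction by expanders [17]. It uses a fresh, nearly orthogonal direction in each phase, as do lower bounds for learning with few switches [18].

### B. Notation

Logarithms are to base 2, and $\mathbf 1[\cdot]$ is an indicator. For a vertex set $B$ of a graph $G$, the induced subgraph is $G[B]$, and $\partial B$ is the set of vertices outside $B$ with a neighbor in $B$. We call $B$ connected if $G[B]$ is. Hamming distance is $d_H$.

We need one fact about treewidth [19]. If $G$ has treewidth at most $w$, then every subgraph with nonnegative vertex weights has a *balanced separator* of at most $w+1$ vertices. This is a set whose removal leaves components of at most half the total weight each.

## II. The model

The agents are the $n\ge2$ vertices of a connected graph $G=(V,E)$ of maximum degree at most $\Delta$. Each has the action set $\mathsf A=\{0,\dots,q-1\}$, where $q\ge2$. The agents know $G$, $q$ and the horizon $T\ge2$.

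Before play begins, Nature fixes a function $f_{e,t}:\mathsf A^2\to[0,1]$ for every edge $e$ and round $t$. In round $t$ the agents simultaneously choose $U_t=(U_{v,t})_{v\in V}$, and the team pays $F_t(U_t)$, where

$$F_t(u)=\sum_{e=vv'\in E}f_{e,t}(u_v,u_{v'}).$$

As in [1], the regret is normalized by the number of agents:

$$\bar R_T=\frac1n\Big(\mathbb E\sum_{t=1}^TF_t(U_t)-\min_{u\in\mathsf A^V}\sum_{t=1}^TF_t(u)\Big).$$

**Definition 1.** Under the *$r$-local information structure* $\mathbf I^r$, an agent sees the past actions of all agents within distance $r$, and the past cost functions of all edges incident to those agents.

**Definition 2.** In a *nearest-neighbor strategy*, each agent uses only its private coins, the past cost functions of its own edges, and the past actions of itself and its neighbors.

On a chain, a nearest-neighbor strategy uses no more information than the 1-local structure of [1] provides, and $\mathbf I^r$ provides at least as many costs and actions as the $r$-local structure of [1]. Our lower bounds also allow unlimited common randomness. A strategy on a chain is *translation-invariant* if all interior agents follow the same rule.

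## III. Problem formulation and main results

A centralized team suffers $\Omega(\sqrt T)$ on every network. To see this, fix a surjection $\mathrm{sg}:\mathsf A\to\{\pm1\}$. For each agent $v$, put the term $\frac12\mathbf 1[\mathrm{sg}(u_v)=\epsilon_{v,t}]$ on one of its edges, where the $\epsilon_{v,t}$ are independent fair signs. Every strategy then has expected regret $\frac14\mathbb E|\sum_t\epsilon_{v,t}|$.

We ask whether this rate can be approached with local observations alone.

**Theorem 1.** *Let $G$ have maximum degree at most $\Delta$ and treewidth at most $w$. There is a nearest-neighbor strategy such that, for every cost sequence fixed in advance,*

$$\bar R_T\le C\sqrt T\log^4T,\qquad C=q^{O(\Delta w)}.$$

*The expected number of action changes, averaged over the agents, satisfies the same bound. On a chain, the strategy can be taken translation-invariant.*

**Theorem 2.** *Fix $q\ge2$. The following lower bounds on worst-case regret hold even with unlimited common randomness.*

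*(a) On a chain with $n\ge2r+4$, a strategy that uses the cost functions visible under $\mathbf I^r$, but no other agent's actions, has regret $\Omega(T/r)$.*

*(b) For each fixed $r$ and all large $T$, there is a network with $T^{O(1)}$ agents and degree bounded by an absolute constant on which every strategy under $\mathbf I^r$ has regret $\Omega(T^{2/3})$. If neighbors may exchange arbitrary free messages once per round, regret $O(\sqrt{T\log T})$ is achievable on the same network.*

We do not know whether the logarithms in Theorem 1 can be removed, or whether the theorem extends to the planar grid. Sections IV and V construct the strategy, and Sections VI and VII prove the two theorems.

## IV. The proposed solution

We first pass to an auxiliary model in which messages are allowed but counted. We then reduce the problem to a collection of choices between two options.

### A. Writing messages with actions

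A *protocol* runs for $H$ stages. In each stage an agent chooses an action and may broadcast a $\beta$-bit message to its neighbors. Both depend only on its coins, the earlier costs of its edges, and earlier messages. The all-zero string is reserved for "no message." An agent is *busy* in a stage if it sends a message or changes its action. Actions before the first stage are taken to be $0$.

**Lemma 1.** *Let $L=\beta+2$ and $H=\lfloor T/L\rfloor\ge1$. Suppose that, for all costs whose values are multiples of $1/T$, a protocol has regret at most $\rho$ and at most $\rho n$ busy agent–stage pairs in expectation. Then some nearest-neighbor strategy has*

$$\bar R_T\le(1+\Delta)L\rho+\Delta(L+1)$$

*and makes at most $L\rho n$ action changes in expectation.*

*Proof.* Divide time into frames of $L$ rounds, one for each stage. The stage cost of an edge is its average cost over the frame, rounded down to a multiple of $1/T$.

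An agent that is not busy holds its action throughout the frame. A busy agent first plays an action different from its previous one. It then spells out its message with the actions $0$ and $1$, and ends the frame with its new stage action. Its neighbors can therefore recognize a busy frame and read it.

An edge with no busy endpoint pays at most $L$ times its stage cost, plus $L/T$. Any other edge pays at most $L$. In the fewer than $L$ leftover rounds, all agents hold their actions, at total cost at most $L|E|$. Since $|E|\le\Delta n$, and rounding and truncation only lower the comparator's cost, the bound follows. ∎

### B. Clusters

Define *clusters* recursively, starting with $V$. Given a cluster $B$, let $X_B\subseteq B$ be the union of two balanced separators of $G[B]$. The first is for unit weights. The second weights each vertex by the number of its edges that leave $B$. The *children* of $B$ are the components of $G[B\setminus X_B]$. Each child $B'$ satisfies

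$$|B'|\le|B|/2,\qquad\partial B'\subseteq\partial B\cup X_B .$$

Put $\kappa=4\Delta(w+1)$.

**Lemma 2.** *(i) Every cluster has $|\partial B|\le\kappa$.*

*(ii) For $s\ge1$, at most $\kappa n/s$ edges meet the sets $X_B$ with $|B|>s$.*

*(iii) For $s\ge1$, every connected set $P$ can be partitioned into connected parts of size at most $s$, with at most $\kappa|P|/s$ edges between parts.*

*Proof.* If at most $\kappa$ edges leave $B$, then at most $\kappa/2+\Delta|X_B|\le\kappa$ leave a child. This proves (i).

Clusters with sizes in $(2^is,2^{i+1}s]$ are pairwise disjoint. Hence at most $2n/s$ clusters are larger than $s$. At most $\kappa/2$ edges meet each $X_B$, which proves (ii).

For (iii), apply the construction to $G[P]$. Take as parts the maximal clusters of size at most $s$, together with the remaining vertices as singletons. ∎

### C. Choosing between two options

In the *selection problem* on a connected set $B$, each $v\in B$ chooses a bit $s_{v,t}$ in stage $t$ and then sees an input $x_{v,t}\in[-1,1]$. The inputs are multiples of $1/(\Delta T)$ and are fixed in advance. Put $s_{v,0}=0$. In each stage, count one *event* for each of the following:

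- an edge of $G[B]$ whose endpoints hold different bits;
- an agent that changes its bit;
- an agent that sends a message.

**Theorem 3.** *Let $G$ be as in Theorem 1, let $B$ be connected, and let $1\le H\le T$. There is a protocol on $B$, with messages of $O(\log T\log(\Delta T))$ bits, such that*

$$\mathbb E\sum_{v,t}s_{v,t}x_{v,t}\le\min\Big\{0,\sum_{v,t}x_{v,t}\Big\}+\rho_0|B|,$$

*and the expected number of events is at most $\rho_0|B|$. Here $\rho_0=O(\kappa\sqrt H\log^{3/2}T)$.*

We call this protocol a *selector* and construct it in Section V.

### D. The team protocol

Agents in a set $X_B$ with $|B|>T$ are *pinned* and always play $0$. Clusters of size at most $T$ are *small*. An unpinned agent $v$ belongs to a nested sequence of at most $1+\log T$ small clusters. The last of these, $B(v)$, is the one with $v\in X_{B(v)}$.

If $v$ and $v'$ are adjacent and unpinned, then $B(v)$ and $B(v')$ are nested. The endpoint with the smaller cluster *owns* the edge, with ties broken arbitrarily. An edge with exactly one pinned endpoint is owned by the other endpoint. Every edge owned by $v$ has both endpoints in $X_{B(v)}\cup\partial B(v)$.

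For each small cluster $B$ and each hypothetical boundary condition $b\in\mathsf A^{\partial B}$, the agents of $B$ learn an assignment to $X_B$. List these assignments as $z^0,\dots,z^N$. Run $N$ selectors on $B$, indexed by $(B,b,i)$, with independent coins. In stage $t$, agent $v\in B$ sets

$$\lambda^0_{v,t}=z^0,\qquad
\lambda^i_{v,t}=\begin{cases}z^i&\text{if its bit in selector }(B,b,i)\text{ is }1,\\ \lambda^{i-1}_{v,t}&\text{otherwise.}\end{cases}$$

Its *choice* is $\lambda_{v,t}(B,b)=\lambda^N_{v,t}$.

Define *virtual costs* from the smallest clusters upward. For $z\in\mathsf A^{X_B}$:

- If $v\in X_B$, let $c_{v,t}(B,b,z)$ be the stage cost of the edges owned by $v$ under the assignment $(b,z)$.
- If $v$ lies in a child $B'$, let $c_{v,t}(B,b,z)=c_{v,t}\big(B',(b,z)|_{\partial B'}\big)$.

In both cases put $c_{v,t}(B,b)=c_{v,t}\big(B,b,\lambda_{v,t}(B,b)\big)$. These numbers lie in $[0,\Delta]$, and $v$ can compute them by itself after stage $t$. The input to selector $(B,b,i)$ is

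$$x_{v,t}=\frac1\Delta\Big(c_{v,t}(B,b,z^i)-c_{v,t}(B,b,\lambda^{i-1}_{v,t})\Big).\tag{1}$$

> **Team protocol: unpinned agent $v$ in stage $t$**
>
> 1. Let $B$ be the largest small cluster containing $v$, and let $b\equiv0$.
> 2. Put $z=\lambda_{v,t}(B,b)$. If $v\in X_B$, play $z_v$. Otherwise move to the child $B'$ containing $v$, replace $b$ by $(b,z)|_{\partial B'}$, and repeat this step.
> 3. After the stage, give the inputs (1) to all selectors containing $v$, including those not consulted in step 2.

## V. The selector: construction and analysis

A single agent can solve the selection problem by comparing its cumulative input with a random threshold. A group can do the same with its average input, provided that the average is far from the threshold. Old information is then good enough, and rare checks suffice.

As the average approaches the threshold, the group splits into smaller groups, which react faster. It splits while its margin is still safely positive, and this margin pays for the fresh thresholds of the smaller groups. Merging again is free, because a sum of minima is at most the minimum of the sum. Large groups are split more often than small ones, but they cut a smaller fraction of their edges when they do.

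### A. Construction

Let $m=|B|$, and put

$$k=\lceil\log T\rceil+9,\qquad g=k^{3/2}\sqrt H .$$

Let $J$ be the largest integer with $2k^{J+1}\le g$. Then $0\le J\le k$. For $0\le j\le J$ define

$$W_j=k^{j+1},\qquad\tau_j=2k^j,$$

and set

$$g_J=g,\qquad g_{j-1}=W_j-2\tau_j=(k-4)k^j\quad(1\le j\le J).$$

Using Lemma 2(iii), partition $B$ into connected *level-$J$ pieces* of size at most $k^J$. Partition each level-$j$ piece in the same way into level-$(j-1)$ pieces of size at most $k^{j-1}$. Level-0 pieces are single agents. Fix a leader and a spanning tree in each piece.

A *run* on a level-$j$ piece $P$ has a starting stage $t_0$ and a *default* bit $\sigma$. It continues until a higher level stops it or the horizon is reached. Its leader draws a fresh threshold $\theta$, uniform on $(W_j,\,2g_j-W_j)$, so that $\mathbb E\theta=g_j$. The *account* of the run is

$$y(t)=(-1)^\sigma\theta+\frac1{|P|}\sum_{v\in P}\ \sum_{t_0\le t'<t}x_{v,t'} .$$

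It changes by at most $1$ per stage.

At stage 1, each level-$J$ piece starts a run with default $0$. In a level-0 run, the agent knows $y(t)$ and plays $\mathbf 1[y(t)<0]$. A run of level $j\ge1$ works as follows.

> **Settle or split**
>
> The run starts *settled* on $\sigma$, meaning that all of $P$ plays $\sigma$. Its first check is at stage $t_0$.
>
> At a check at stage $c$, partial sums are passed up the spanning tree, and the leader computes $y(c)$. It sends down the next check time
> $$c'=c+\max\Big\{\tau_j,\ \Big\lfloor\frac{|y(c)|-W_j}2\Big\rfloor\Big\}$$
> and one of two orders, which is in force during $[c+\tau_j,\,c'+\tau_j)$.
>
> - If $|y(c)|>W_j$: **settle** on $\mathbf 1[y(c)<0]$. All lower-level runs in $P$ stop, and all of $P$ plays this bit.
> - If $|y(c)|\le W_j$: **split**. If the run was settled on $\sigma'$, each level-$(j-1)$ piece of $P$ starts a run with default $\sigma'$. If it was already split, those runs continue.

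The spanning tree has depth less than $k^j$, so the order reaches all of $P$ by stage $c+\tau_j$. Each agent sends at most two messages per check. Check times beyond the horizon are sent as $H+1$. Each message then has $O(\log(\Delta T))$ bits, and one slot per level gives the length claimed in Theorem 3.

Since $\theta>W_j$, the first check confirms the default. The bound on the speed of the account gives two further facts.

**(F1)** If the check at $c$ orders settling, then throughout $[c,c'+\tau_j]$ the account keeps its sign and $|y|\ge W_j-2\tau_j=g_{j-1}$. This holds because $c'-c\le\tau_j+|y(c)|-W_j$.

**(F2)** If the run is split at stage $t$, then $|y(t)|\le W_j+2\tau_j$.

For the analysis, draw in advance an independent threshold for every level, piece and possible starting stage. A run's orders never depend on lower levels. Hence the starting stages, stopping stages and defaults of all level-$j$ runs are determined by the inputs and the thresholds of levels above $j$.

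### B. Cost of a run

Call $(v,t)$ *critical* if $v$ is in a level-0 run at stage $t$ whose account has $|y(t)|\le1$.

**Lemma 3.** *Condition on the thresholds of levels above $j$. Consider a level-$j$ run on $P$ with default $\sigma$, occupying the stages $[t_0,t_1)$. Let $X$ be the total input and $K$ the number of critical pairs in $P\times[t_0,t_1)$. Then*

$$\mathbb E\sum_{v\in P}\sum_{t_0\le t<t_1}s_{v,t}x_{v,t}\le\min_{a\in\{0,1\}}\big\{aX+g_j|P|\,\mathbf 1[a\ne\sigma]\big\}+\mathbb EK .$$

*Proof.* Put $\phi(y)=\min\{0,y\}$. Let $[t',t'')$ be an interval of the run with total input $X'$, and let $\sigma'=\mathbf 1[y(t')<0]$. Checking the two signs of $y(t')$ gives

$$|P|\big(\phi(y(t''))-\phi(y(t'))\big)=\min_a\big\{aX'+|y(t')|\,|P|\,\mathbf 1[a\ne\sigma']\big\}.\tag{2}$$

We argue by induction on $j$. It suffices to show that, conditionally on $\theta$ as well, the expected cost of the run is at most

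$$|P|\big(\phi(y(t_1))-\phi(y(t_0))\big)+\mathbb E[K\mid\theta].\tag{3}$$

Indeed, by (2) the first term equals $\min_a\{aX+\theta|P|\mathbf 1[a\ne\sigma]\}$. This is concave in $\theta$, and $\mathbb E\theta=g_j$.

Let $j=0$, and consider a stage with account $y$, bit $s=\mathbf 1[y<0]$ and input $x$. Then

$$sx-\big(\phi(y+x)-\phi(y)\big)=s(y+x)-\phi(y+x).$$

This vanishes unless $\mathbf 1[y+x<0]\ne s$. In that case it is at most $1$ and the pair is critical. Summing over stages gives (3).

Let $j\ge1$, and divide the run into maximal settled and split intervals. These are determined by the conditioning. On a settled interval, (F1) shows that the cost equals the increment of $|P|\phi(y)$.

A split interval $[t',t'')$ follows an interval settled on some bit $\sigma'$. By (F1), $\sigma'=\mathbf 1[y(t')<0]$ and $|y(t')|\ge g_{j-1}$. Apply the lemma to the level-$(j-1)$ runs and add the results. Apart from critical pairs, the expected cost of the interval is at most

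$$\min_a\big\{aX'+g_{j-1}|P|\,\mathbf 1[a\ne\sigma']\big\}.$$

By (2), this is at most the increment of $|P|\phi(y)$. Adding the intervals gives (3). ∎

### C. Accounts are rarely small

A constant-factor loss at each level would compound. The parameters were chosen to make the loss only $1+O(1/k)$.

**Lemma 4.** *For every level $j$, level-$j$ piece $P$, stage $t$, and Borel set $I\subseteq\mathbb R$ of Lebesgue measure $|I|$,*

$$\Pr\big[\text{a level-}j\text{ run on }P\text{ is active at }t\text{ and }y(t)\in I\big]\le e^{18}\,|I|/g .$$

*Proof.* Let $p_j$ be the largest probability, over level-$j$ pieces and stages, that a level-$j$ run is active. Let $\ell_j=2(g_j-W_j)$. Given the thresholds of higher levels, the account of an active run at stage $t$ is $\pm\theta$ plus a constant. It is therefore uniform on an interval of length $\ell_j$, and the probability in question is at most $|I|\,p_j/\ell_j$.

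At the top, $p_J/\ell_J\le1/g$. A level-$(j-1)$ run is active only when its parent run is active and split. By (F2),

$$\frac{p_{j-1}}{\ell_{j-1}}\le\frac{p_j}{\ell_j}\cdot\frac{2(W_j+2\tau_j)}{2(g_{j-1}-W_{j-1})}=\frac{p_j}{\ell_j}\cdot\frac{k+4}{k-5}.$$

Since $J\le k$ and $k\ge10$, the product of these factors is at most $e^{9k/(k-5)}\le e^{18}$. ∎

### D. Proof of Theorem 3

*Cost.* By Lemma 4, the expected number of critical pairs is $O(mH/g)$. Adding Lemma 3 over the level-$J$ pieces bounds the expected cost by

$$\min\Big\{0,\sum_{v,t}x_{v,t}\Big\}+gm+O(mH/g).$$

*Disagreements.* At most $\kappa m/k^J\le2\kappa k^2m/g$ edges join different level-$J$ pieces. For any other edge, let $j\ge1$ be the lowest level at which its endpoints share a piece. There are at most $\kappa m/k^{j-1}$ edges with a given $j$.

The endpoints of such an edge can disagree only while the run on their common level-$j$ piece is active and split. By (F2) and Lemma 4, this has probability $O(k^{j+1}/g)$ at each stage. Summing over levels and stages gives $O(\kappa k^3mH/g)$ expected disagreements.

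*Checks.* Let $c<c'$ be consecutive checks of a level-$j$ run, and let $t\in[c,c')$. Since $c'-c\ge\tau_j\ge2$,

$$|y(t)|-W_j\le|y(c)|-W_j+(c'-c)\le3(c'-c)+2\le4(c'-c).$$

Thus $1/(c'-c)\le\psi(y(t))$, where

$$\psi(y)=\frac1{\max\{\tau_j,\ (|y|-W_j)/4\}}.$$

So the number of checks in a run, other than the first, is at most $\sum_t\psi(y(t))$. Accounts never exceed $Y=2g+H$ in absolute value, and

$$\int_{-Y}^Y\psi(y)\,dy\le k+8+8\ln Y=O(k).$$

By Lemma 4, each piece makes $O(kH/g)$ such checks in expectation.

Below level $J$, each run is started by a check of its parent run other than the first. First checks therefore obey the same bound, apart from one at the top level. Summing over levels gives $O(m+k^2mH/g)$ expected messages.

*Changes of bit.* An agent changes its bit only when an order takes effect, or just after a critical stage. Both have been counted.

With $g=k^{3/2}\sqrt H$, every term above is $O(\kappa mk^{3/2}\sqrt H)$. ∎

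## VI. Proof of Theorem 1

A small cluster has at most $Q=q^{\kappa+2(w+1)}$ selectors. Each agent therefore takes part in at most $Q(1+\log T)$ of them. Give each selector a fixed slot in the agent's message. The frame length of Lemma 1 is then

$$L=q^{O(\Delta w)}\log^3T .$$

If $T<L$, a constant strategy proves the theorem, since its regret is at most $\Delta T\le\Delta\sqrt{LT}$. Otherwise run the team protocol with $H=\lfloor T/L\rfloor$.

The inputs (1) of selector $(B,b,i)$ depend only on Nature's costs, the selectors of proper descendants of $B$, and the selectors $(B,b,i')$ with $i'<i$. They do not depend on its own coins. Theorem 3 therefore applies to each selector, conditionally on the coins of those that feed it.

### A. Optimization term

Write $\Sigma$ for summation over $v\in B$ and $t\le H$. By (1) and Theorem 3,

$$\mathbb E\,\Sigma\,c_{v,t}(B,b,\lambda^i_{v,t})\le\min\Big\{\mathbb E\,\Sigma\,c_{v,t}(B,b,\lambda^{i-1}_{v,t}),\ \mathbb E\,\Sigma\,c_{v,t}(B,b,z^i)\Big\}+\Delta\rho_0|B| .$$

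Iterating over $i$ gives, for every $z\in\mathsf A^{X_B}$,

$$\mathbb E\,\Sigma\,c_{v,t}(B,b)\le\mathbb E\,\Sigma\,c_{v,t}(B,b,z)+Q\Delta\rho_0|B|.\tag{4}$$

Take an optimal fixed assignment for the stage costs, and change its pinned coordinates to $0$. Call the result $u$. By Lemma 2(ii), the change costs at most $H\kappa n/T\le\kappa n$.

The boundary of a maximal small cluster consists of pinned agents, so $u$ vanishes there. Starting from these clusters, apply (4) recursively with $b=u|_{\partial B}$ and $z=u|_{X_B}$. The recursion ends by evaluating every owned edge at $u$. The sizes of all small clusters sum to at most $n(1+\log T)$.

Hence the expected total of the virtual costs $c_{v,t}(B,0)$, over the maximal small clusters $B$, exceeds the cost of $u$ on owned edges by at most

$$Q\Delta\rho_0\,n(1+\log T).\tag{5}$$

An edge with two pinned endpoints costs the team exactly what it costs $u$.

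### B. Loss due to disagreement

Let $v$ own the edge $vv'$. Its virtual cost evaluates this edge at the values that $v$ assigns to the two endpoints in step 2 of the team protocol. The value assigned to $v$ is its actual action. If $v'$ is pinned, the value assigned to $v'$ is also correct.

Otherwise $B(v)\subseteq B(v')$, so the two agents descend through the same clusters as far as $B(v')$. If their bits agree in every selector that they share, they make the same choices along the way. The value that $v$ assigns to $v'$ is then the action that $v'$ plays.

So an edge's actual cost exceeds its virtual cost only when it has a disagreement in some selector, and then by at most $1$. Likewise, after the first stage, an agent is busy only when it has an event in some selector. The expected number of events over all selectors is at most

$$Q\rho_0\,n(1+\log T).\tag{6}$$

### C. Obtaining the bound

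By (5) and (6), the hypotheses of Lemma 1 hold with

$$\rho=q^{O(\Delta w)}\sqrt H\log^{5/2}T .$$

Since $L\sqrt H\le\sqrt{LT}$, both the regret and the number of action changes per agent are at most $q^{O(\Delta w)}\sqrt T\log^4T$.

It remains to make the strategy translation-invariant on a chain. Each agent marks the edge to its right with probability $T^{-1/2}$. The marked edges divide the chain into segments. Put $\Lambda=\lceil2\sqrt T\ln T\rceil$.

During the first $O(\Lambda\log T)$ rounds, the agents use their actions to pass counters inward from the ends of each segment. (If this would exhaust the horizon, a constant strategy already meets the bound.) Every agent learns whether its segment has at most $\Lambda$ agents. If so, it also learns the length of the segment and its own position in it.

Each such segment then runs the strategy for a path of its length, and all other agents play $0$. An agent lies in a longer segment with probability $O(1/T)$. The marked edges cost at most $\sqrt T$ per agent in expectation, and the initial rounds cost $O(\sqrt T\log^2T)$. No rule refers to an absolute position. ∎

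## VII. Proof of Theorem 2

We choose the costs at random before play and bound the expected regret. Actions are read as signs through the surjection $\mathrm{sg}$.

### A. Unobserved actions

Give each edge an independent fair sign $\epsilon_e$. In every round, let $e=vv'$ cost $\mathbf 1[\mathrm{sg}(u_v)\mathrm{sg}(u_{v'})\ne\epsilon_e]$. On a chain, some fixed assignment has cost zero.

Consider a stretch of $2r+3$ edges. Neither end agent sees the middle edge, so their actions are independent of the product of the $\epsilon_e$ along the stretch. In each round, the stretch therefore contains a violated edge with probability at least $1/2$. The regret is at least

$$\frac T{2n}\Big\lfloor\frac{n-1}{2r+3}\Big\rfloor=\Omega(T/r).$$

This proves (a).

### B. A network that needs messages

The network will store a string of $S$ signs, and each phase will reward one of them slightly. Changing a stored sign will require a constant fraction of the team to change its actions. Telling those agents will cost more than the reward.

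Let $S$ be large and odd. For uniform $a\in\{\pm1\}^S$ and any $b\in\{\pm1\}^S$,

$$\mathbb E\big[a_i\,\mathrm{sign}\langle a,b\rangle\big]=\delta b_i,\qquad\delta=2^{1-S}\binom{S-1}{(S-1)/2}=\Theta(S^{-1/2}).$$

By Hoeffding's inequality and a union bound, there are $N=\Theta(S^2)$ vectors $a^1,\dots,a^N$ such that, for all $b$ and $i$,

$$\frac{b_i}N\sum_{j=1}^Na^j_i\,\mathrm{sign}\langle a^j,b\rangle\in\Big[\frac\delta2,\frac{3\delta}2\Big].\tag{7}$$

Take a binary linear code $\mathrm{Enc}:\{\pm1\}^S\to\{\pm1\}^N$ of distance at least $N/4$. A random linear code has this property with positive probability. Define

$$z(b)=\big((\mathrm{sign}\langle a^j,b\rangle)_{j\le N},\ \mathrm{Enc}(b)\big)\in\{\pm1\}^{2N}.$$

The set of these words is recognized by a circuit of size $S^{O(1)}$. Apply Lemma A.1 of the Appendix to it. We obtain an integer $D=S^{O(1)}$, a *core* network with $O(M)$ agents, where $M=ND$, and a penalty $\Pi$. Each coordinate of the word has $D$ *display* agents.

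Write $\zeta$ for the signs played by the displays, and $Z(b)$ for $z(b)$ with each coordinate repeated $D$ times. Then

$$\Pi\ge\min_bd_H(\zeta,Z(b)),\tag{8}$$

and each $Z(b)$ is displayed by some assignment with $\Pi=0$.

Let $h_i(\zeta)$ be the sum of $a^j_i\zeta_v$ over all $j\le N$ and all displays $v$ of coordinate $j$. By (7), $b_ih_i(Z(b))\in[\delta M/2,\,3\delta M/2]$. Distinct words $Z(b)$ are at distance at least $M/4$. Hence, for all $b,b'$,

$$|h_i(Z(b))-h_i(Z(b'))|\le12\delta\,d_H(Z(b),Z(b')).$$

Changing one display changes $h_i$ by at most $2$. Consider two assignments, with displays $\zeta^\pm$ and penalties $\Pi^\pm$. Passing to the nearest words, and using (8) and $\delta\le1$, gives

$$h_i(\zeta^+)-h_i(\zeta^-)\le14(\Pi^++\Pi^-)+12\delta\,d_H(\zeta^+,\zeta^-).\tag{9}$$

Add the edges of a balanced binary tree on the core agents. Then attach to each display a *tail*, which is a path of $r+1$ new agents. A tail edge costs $1$ when its endpoints play different actions, and $0$ otherwise. For fixed $r$, the network has $O(M)$ agents, bounded degree, and diameter $O(\log S)$.

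Nature draws $b\in\{\pm1\}^S$ uniformly and plays $S$ phases of $\tau=\lfloor1/(12\delta)\rfloor$ rounds each. Choose $S=\Theta(T^{2/3})$ with $S\tau\le T$, and let the remaining rounds cost zero. Each round of phase $i$ costs

$$14\,\Pi-b_i\,h_i(\zeta)+(\text{tail costs}),$$

with the one-variable terms placed on core edges. Edge costs are bounded by an absolute constant. An affine rescaling puts them in $[0,1]$ and changes the regret by a constant factor.

### C. Regret on this network

Fix all coins and $b_1,\dots,b_{i-1}$. Compare the two executions of phase $i$ with $b_i=+1$ and $b_i=-1$. Let $Y$ be the number of displays whose actions differ between the executions in at least one round. By (9), the costs of the two executions over the phase, without tails, add up to at least $-12\delta\tau Y\ge-Y$.

Take one of these $Y$ displays. Consider the first round in which it, or any agent of its tail, acts differently in the two executions. The last agent of the tail sees only tail actions and tail cost functions, and these have been identical so far. It therefore plays the same action in both executions. So in at least one execution the actions along the path are not all equal, and a tail edge costs $1$.

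The tail costs of the two executions thus add up to at least $Y$. It follows that every phase has nonnegative expected cost.

The fixed assignment that displays $Z(b)$, with $\Pi=0$ and with each tail copying its display, costs at most $-\delta M/2$ in every round of every phase. The expected regret is therefore at least a constant times

$$\frac{S\tau\delta M}n=\Omega(S)=\Omega(T^{2/3}).$$

Now allow free messages. The agents flood all cost functions and one random seed, with delay $d=O(\log T)$. The cost $F_t(u)$ is linear in the vector that lists, for each edge, the indicator of its pair of actions. The convex hull of these vectors has Euclidean diameter at most $\sqrt{2|E|}$, and the cost vectors have norm at most $q\sqrt{|E|}$.

Following [20], every agent runs the same $d$ copies of projected gradient descent [3] on this hull, one for each residue of $t$ modulo $d$. The agents use the common seed to sample an assignment whose mean is the current point. The total regret is $O(q|E|\sqrt{dT})$, plus $d|E|$ for the rounds before the seed arrives. This is $O(\sqrt{T\log T})$ per agent, which proves (b). ∎

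## Appendix

We use the existence of assignment testers [16, Section 9], also called PCPs of proximity [15], in the following form. There are absolute constants $k_0$ and $\varepsilon\in(0,1]$ with this property. Let a nonempty set $\mathcal Z\subseteq\{\pm1\}^p$ be recognized by a circuit of size $s\ge p$. Then there is a nonempty list of $s^{O(1)}$ tests, each reading at most $k_0$ bits of an input $z$ and an auxiliary string $\pi$, such that:

- if $z\in\mathcal Z$, some $\pi$ passes every test;
- for all $z$ and $\pi$, the fraction of failed tests is at least $\varepsilon\,d_H(z,\mathcal Z)/p$.

**Lemma A.1.** *For such a set $\mathcal Z$, there are an integer $D=s^{O(1)}$, a graph of absolutely bounded degree on $O(pD)$ binary variables, and a function $\Pi$ that is a sum of absolutely bounded vertex and edge terms, with the following properties. Each input coordinate has $D$ display variables. The value of $\Pi$ is at least the Hamming distance from the displays to the nearest $D$-fold repetition of a word of $\mathcal Z$. Each such repetition extends to an assignment with $\Pi=0$.*

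*Proof.* Let $D$ be the number of tests, and repeat the list $p$ times. Replace each bit of $(z,\pi)$ by one copy for each of its occurrences in a test. Give each bit of $z$ a further $D$ copies, which are its displays.

Join the copies of each bit by a bounded-degree graph in which every set of at most half the vertices has at least as many outgoing edges as elements [17]. Charge $1$ for each of these edges whose endpoints differ.

For a test on copies $\xi_1,\xi_2,\dots$, now written as $0/1$ variables, introduce a variable $\eta_\alpha\in\{0,1\}$ for each accepted pattern $\alpha$. Charge

$$\Big(\sum_\alpha\eta_\alpha-1\Big)^2+\sum_l\Big(\xi_l-\sum_\alpha\alpha_l\eta_\alpha\Big)^2 .$$

This quadratic takes nonnegative integer values, and it can be made zero exactly when the test passes. Let $\Pi_0$ be the total charge. Every word of $\mathcal Z$ yields an assignment with $\Pi_0=0$.

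Given any assignment, decode $(z,\pi)$ by taking the majority of the copies of each bit. The charge on the edges between copies is at least the number of copies that differ from their majority. Each test failed by $(z,\pi)$ either contains such a copy or has charge at least $1$. Hence

$$\Pi_0\ge\varepsilon D\,d_H(z,\mathcal Z)+\#\{\text{displays that differ from their majority}\}.$$

By the triangle inequality, $\Pi=\Pi_0/\varepsilon$ has the required properties. ∎
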